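\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\RR{\mathbb{R}}
\def\PP{\mathsf{P}}
\def\EE{\mathsf{E}}
\def\II{\mathbb{I}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bA{\mathbf{A}}
\def\bB{\mathbf{B}}
\def\bV{\mathbf{V}}
\def\cV{\mathcal{V}}
\def\cS{\mathcal{S}}
\def\one{\mathbf{1}}
\def\ri{\operatorname{ri}}
\newcommand{\pf}[1]{\par\medskip\noindent\textit{Proof of #1.} }
\newcommand{\eop}{\hfill$\Box$\par}

\begin{document}

\title{Primal-dual programs for constrained optimal impulse control:\\ duality without regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}. This paper concerns the discounted impulse control of a semiflow under $J$ functional constraints. Piunovskiy and Zhang proved strong duality for this problem under four assumptions: semicontinuity, bounded costs, impulse costs bounded away from zero, and the Slater condition. We remove all four. For arbitrary Borel data with $[0,\infty]$-valued costs and a finite optimal value, we construct a solvable dual program in Borel functions that has no duality gap. The construction applies to every Borel Markov decision process with such costs. Under the Slater condition the dual is a linear program. In general it has at most $J$ preliminary levels, and this bound is sharp. For the original programs in finite measures and bounded functions, we determine exactly which combinations of the four assumptions exclude a gap. We also show that semicontinuity alone yields an optimal $(J+1)$-mixed strategy with uniformly optimal components.

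\section{Introduction}

The subject of this paper is duality for a deterministic system that moves along a semiflow and is controlled by impulses. There are $J+1$ discounted criteria, each made of running costs and impulse costs. One criterion is minimized while the others are kept below given levels.

Our starting point is the work of Piunovskiy and Zhang \cite{PZ}. They rewrite the problem as a Markov decision process (MDP) and assume the following: the MDP is semicontinuous, the impulse cost in the objective is bounded away from zero, all the costs are bounded, and the Slater condition holds. Their Theorem 3 states that the linear program in finite measures has a solvable dual with the same value, and that the Bellman function of a Lagrangian problem solves this dual. Their Theorem 4 assumes in addition that no state is costless. It gives an optimal mixture of $J+1$ deterministic stationary strategies, each uniformly optimal for the Lagrangian problem.

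Several things go wrong without these assumptions. The Bellman function need not be Borel, and it need not represent the dual functional. Bounded dual variables may leave a gap, and Lagrange multipliers may not exist. Our contributions are as follows.
\begin{itemize}
\item With no assumptions, the dual functional is an attained maximum over Borel subsolutions of the Bellman equation that satisfy a growth condition (Theorem \ref{t1}).
\item Our main result is that strong duality with dual attainment holds whenever the optimal value is finite (Theorem \ref{t2}). The dual program has one preliminary level for each constraint that cannot be made slack, and fewer levels may not suffice. Under the Slater condition it is a single linear program. Theorems \ref{t1} and \ref{t2} hold for all Borel MDPs with nonnegative costs, including those with stochastic dynamics.
\item For the very pair of programs studied in \cite{PZ}, the four assumptions (with strict feasibility stated for finite measures) split into two disjoint pairs. Either pair excludes a gap, and no combination containing neither pair does (Theorem \ref{t3}). Some change of the programs is therefore unavoidable in Theorem \ref{t2}.
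\item The theorem on mixtures holds under semicontinuity alone (Theorem \ref{t4}). Our notion of uniform optimality reduces to that of \cite{PZ} under the assumptions made there.
\end{itemize}

We next comment on related work and on the origin of our tools.
\begin{itemize}
\item Duality for unconstrained undiscounted impulse control appears in \cite{P22}. For constrained Borel MDPs, the linear programming approach usually relies on continuity and compactness; see \cite{HG} for discounted costs and \cite{DHP} for total costs. Yu \cite{Yu} avoids continuity for average costs, with countably many actions and a majorization condition.
\item Mixtures of $J+1$ deterministic stationary strategies were obtained in \cite{PZ24} when infinite occupation measures have infinite cost. Uniformly absorbing models are treated in \cite{DP}, and mixtures of deterministic Markov strategies in \cite{LJC}. The point of Theorem \ref{t4} is the uniform optimality of the components.
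\item Separation of analytic excessive functions by Borel ones belongs to the theory of analytic gambling houses developed by Dellacherie and Mokobodzki; see \cite{Del} and \cite[Ch.~XI]{DM}. Lemma \ref{l3} is a version of this principle with one-step costs. We include a short proof, but the principle is not ours.
\item The use of successive supporting hyperplanes in place of a constraint qualification is the facial reduction of Borwein and Wolkowicz \cite{BW}. Feinberg and Shwartz \cite{FS} used such hyperplanes, with successive restrictions of the action sets, in countable discounted MDPs. Here each step is certified by a Borel function in an arbitrary Borel model.
\item The perturbation of costs in Lemma \ref{l1} is in the spirit of \cite{Ber}. Example \ref{ex2} adapts Strauch's observation \cite{St} that value iteration may miss the Bellman function.
\end{itemize}

Sections \ref{s2} and \ref{s3} describe the model and the MDP. Section \ref{s4} collects known facts and three lemmas. We state the main results in Section \ref{s5}, give examples showing their sharpness in Section \ref{s6}, and prove them in Section \ref{s7}.

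We use the following notation. $\RR_+:=[0,\infty)$, $0\cdot\infty:=0$, $e^{-\infty}:=0$ and $\inf\emptyset:=\infty$. Inequalities between vectors are componentwise. The sum of the components of a nonnegative vector $v$ is $|v|$, the vector of ones is $\one$, and the coordinate vectors are $e_j$. We write $\ri$ for relative interior and $val(\cdot)$ for optimal value. A function $u$ is \emph{lower semianalytic} if all the sets $\{u<r\}$ are analytic.

\section{Preliminary model description}\label{s2}

The model is that of \cite{PZ}. The state space $\bX$ and the impulse space $\bA$ are nonempty Borel spaces. The uncontrolled motion is a Borel semiflow $\phi:\bX\times\RR_+\to\bX$ with right-continuous trajectories. An impulse $a$ moves the state $x$ to $l(x,a)$, where $l$ is Borel. For $j=0,\dots,J$ we are given a Borel cost rate $C^g_j:\bX\to[0,\infty]$ and a Borel impulse cost $C^I_j:\bX\times\bA\to[0,\infty]$. The discount rate is $\alpha>0$.

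Initially, and after each impulse, the controller picks $b=(\theta,a)\in\bB:=[0,\infty]\times\bA$. This means waiting for time $\theta$ and then applying $a$; if $\theta=\infty$, there are no more impulses. The costs of this decision at the state $x$ are
$$C_j(x,b):=\int_0^\theta e^{-\alpha t}C_j^g(\phi(x,t))\,dt+e^{-\alpha\theta}C_j^I(\phi(x,\theta),a),\qquad j=0,\dots,J,$$
where the last term is zero if $\theta=\infty$. Impulse times may coincide or accumulate, and nothing is charged after an accumulation point.

\section{Reformulation as an MDP}\label{s3}

A \emph{generic MDP} consists of nonempty Borel spaces $\bY$ and $\bB$, a Borel stochastic kernel $Q(dy|x,b)$, a vector $C=(C_0,\dots,C_J)$ of Borel functions $\bY\times\bB\to[0,\infty]$, constraint levels $d\in\RR_+^J$, and an initial state $x_0$. We write $Qu(x,b):=\int u(y)Q(dy|x,b)$.

A strategy $\pi$ is a sequence of Borel stochastic kernels $\pi_i(db_i|x_0,b_1,\dots,x_{i-1})$. Together with an initial state $x$, it defines the strategic measure $\PP^\pi_x$ of the process $(X_0,B_1,X_1,\dots)$ and the performance vector
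$$\cV(x,\pi)=(\cV_0(x,\pi),\dots,\cV_J(x,\pi)):=\EE_x^\pi\sum_{i=1}^\infty C(X_{i-1},B_i).$$
A deterministic stationary strategy is identified with a Borel map $f:\bY\to\bB$. A \emph{mixture} of finitely many strategies is a strategy whose strategic measure at $x_0$ is a convex combination of theirs. The problem is
\begin{equation}\label{P}
\text{Minimize }\cV_0(x_0,\pi)\quad\text{subject to}\quad \cV_j(x_0,\pi)\le d_j,\quad j=1,\dots,J.
\end{equation}

The impulse control problem is problem (\ref{P}) for the \emph{induced MDP}, in which discounting is replaced by killing. Here $\bY:=\bX\cup\{\Delta\}$ with $\Delta$ isolated, $C(\Delta,b):=0$, and $x_0\in\bX$. Put $\beta(x,b):=e^{-\alpha\theta}\II\{x\in\bX\}$. Put $\psi(x,b):=l(\phi(x,\theta),a)$ if $\beta(x,b)>0$, and $\psi(x,b):=\Delta$ otherwise. Then
$$Q(\cdot|x,b):=\beta(x,b)\delta_{\psi(x,b)}+(1-\beta(x,b))\delta_\Delta .$$

\begin{condition}\label{c1}
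Problem (\ref{P}) has a feasible strategy with a finite value.
\end{condition}

\begin{condition}[Slater condition]\label{c2}
Some strategy satisfies $\cV_0(x_0,\pi)<\infty$ and $\cV_j(x_0,\pi)<d_j$ for $j=1,\dots,J$.
\end{condition}

The other assumptions of \cite[Theorem 3]{PZ} are listed below. We impose them only where we say so.
\begin{itemize}
\item[(S)] The MDP is semicontinuous: $\bB$ is compact, $Qu$ is continuous for each bounded continuous $u$, and each $C_j$ is lower semicontinuous.
\item[(P)] $C_0^I\ge\delta$ for some constant $\delta>0$.
\item[(B)] All the functions $C^g_j$ and $C^I_j$ are bounded.
\end{itemize}
By \cite[Proposition 1]{PZ}, the induced MDP satisfies (S) if $\bA$ is compact, $l$ and $\phi$ are continuous, and all $C_j^g$, $C_j^I$ are lower semicontinuous.

\section{Facts and preliminaries}\label{s4}

\subsection{Known facts}

\begin{fact}\label{f1}
{\rm\cite[Lemma 7.30, Propositions 7.47, 7.48]{BS}.} The class of nonnegative lower semianalytic functions is closed under sums, countable infima, partial minimization over analytic sets, and integration against Borel stochastic kernels. Its members are universally measurable.
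\end{fact}

\begin{fact}\label{f2}
{\rm\cite[Corollary 9.4.1, Proposition 9.8]{BS}.} For a Borel cost $c:\bY\times\bB\to[0,\infty]$, the Bellman function $u(x):=\inf_\pi\EE^\pi_x\sum_i c(X_{i-1},B_i)$ is lower semianalytic and satisfies $u(x)=\inf_b\{c(x,b)+Qu(x,b)\}$.
\end{fact}
The strategies in \cite{BS} are universally measurable. This does not affect the infimum, because for a fixed initial state their kernels can be made Borel by changes on null sets.

\begin{fact}\label{f3}
{\rm(Dynkin--Yushkevich and Sch\"al; see \cite[Proposition 1]{PZ24}.)} The set of strategic measures with a given initial state is convex. Under (S) it is compact in the weak topology.
\end{fact}
The weak topology is metrizable. The expected sum of a nonnegative lower semicontinuous cost, over a finite or infinite horizon, is a lower semicontinuous function of the strategic measure.

\begin{fact}\label{f4}
{\rm(First reflection theorem, \cite[Theorem 35.10]{Ke}.)} Let $\Phi$ be a property of subsets of a Borel space $E$. Suppose that, for each Polish space $T$ and each coanalytic $D\subseteq T\times E$, the set of $p\in T$ whose section $D_p$ has property $\Phi$ is coanalytic. Then each coanalytic subset of $E$ with property $\Phi$ has a Borel subset with property $\Phi$.
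\end{fact}

\begin{fact}\label{f5}
{\rm(Arsenin--Kunugui theorem, \cite[Theorem 18.18]{Ke}.)} Let $T$ be Polish and let $G\subseteq\bY\times T$ be Borel with $\sigma$-compact sections $G_x$. Then the projection of $G$ on $\bY$ is Borel, and $G$ contains the graph of a Borel map defined on that projection.
\end{fact}

\begin{fact}\label{f6}
{\rm\cite[Theorems 20.2, 28.2, 18.5]{Ro}.}
\begin{itemize}
\item[(a)] Let $N,R\subseteq\RR^n$ be nonempty and convex, with $N$ polyhedral and $N\cap\ri R=\emptyset$. Then they are separated by a hyperplane that does not contain $R$.
\item[(b)] Let $R\subseteq\RR_+^{J+1}$ be convex, and let some $v\in\ri R$ satisfy $v_j\le d_j$ for all $j\ge1$. Then there is $g\in\RR_+^J$ with
$\inf_{v\in R}(1,g)\cdot v-g\cdot d=\inf\{v_0:\ v\in R,\ v_j\le d_j\text{ for }j\ge1\}$.
\item[(c)] Each point of a closed convex subset of $\RR^n$ containing no lines is the sum of a convex combination of extreme points and a vector in the recession cone.
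\end{itemize}
\end{fact}

\subsection{Restricted Bellman functions and subsolutions}

Consider a generic MDP, a Borel set $K\subseteq\bY\times\bB$, and $\lambda\in\RR_+^{J+1}$. Let $\Pi_K(x)$ be the set of strategies with $|\cV(x,\pi)|<\infty$ under which $(X_{i-1},B_i)\in K$ for all $i$, $\PP_x^\pi$-a.s. Define
$$u_{K,\lambda}(x):=\inf_{\pi\in\Pi_K(x)}\lambda\cdot\cV(x,\pi),\qquad w_K:=u_{K,\one},\qquad
\widehat K:=\{(x,b)\in K:\ |C(x,b)|+Qw_K(x,b)<\infty\}.$$
Clearly $u_{K,\lambda}\le(1+|\lambda|)w_K$. For $K=\bY\times\bB$ we write $\Pi(x)$, $u_\lambda$ and $w$. Note that $u_\lambda$ requires all the criteria to be finite, including those with weight zero.

\begin{lemma}\label{l1}
The function $u_{K,\lambda}$ is lower semianalytic, the set $\widehat K$ is analytic, and $u_{K,\lambda}(x)\le\lambda\cdot C(x,b)+Qu_{K,\lambda}(x,b)$ on $\widehat K$.
\end{lemma}

\begin{definition}
The class $\cS(K,\lambda)$ of subsolutions consists of the Borel functions $W:\bY\to[0,\infty]$ such that $W\le Mw_K$ for some $M\in(0,\infty)$ and
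$$W(x)\le\lambda\cdot C(x,b)+QW(x,b),\qquad(x,b)\in\widehat K.$$
The contact set of $W$ is the Borel set $K[\lambda,W]:=\{(x,b)\in K:\ W(x)=\lambda\cdot C(x,b)+QW(x,b)\}$.
\end{definition}

\begin{lemma}\label{l2}
If $W\in\cS(K,\lambda)$ and $\pi\in\Pi_K(x)$, then $\lambda\cdot\cV(x,\pi)\ge W(x)$. Equality holds if and only if $\pi\in\Pi_{K[\lambda,W]}(x)$.
\end{lemma}

\begin{lemma}\label{l3}
Let $Z\subseteq\bY\times\bB$ be analytic, let $c\ge0$ be Borel, and let $u:\bY\to[0,\infty]$ be lower semianalytic with $u(x)\le c(x,b)+Qu(x,b)$ on $Z$. Let $W_0$ be Borel with $0\le W_0\le u$. Then there is a Borel $W$ such that $W_0\le W\le u$ and $W(x)\le c(x,b)+QW(x,b)$ on $Z$.
\end{lemma}

\begin{remark}\rm
The Bellman function itself can fail to be Borel even under (P) and (B), as the following classical construction shows. Take $J=0$, $\bX=[0,1]\cup\{2\}$, $\bA=[0,1]$, $\phi(x,t)=x$, $l\equiv2$ and $C_0^g=2\alpha\II_{[0,1]}$. Let $C_0^I=2-\II_\Gamma$, where $\Gamma\subseteq[0,1]^2$ is Borel with a non-Borel projection $\Gamma'$. On $[0,1]$ the Bellman function equals $2-\II_{\Gamma'}$.
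\end{remark}

\section{Main results}\label{s5}

\subsection{Dual programs and duality results}

Define the dual functional by $h(g):=u_{(1,g)}(x_0)-g\cdot d$ for $g\in\RR_+^J$. In the setting of \cite{PZ} this is the functional $h$ introduced there, by Lemmas 2 and 3 of that paper.

\begin{theorem}\label{t1}
Consider any generic MDP, any Borel $K$ and any $\lambda\in\RR_+^{J+1}$. Every $W\in\cS(K,\lambda)$ satisfies $W\le u_{K,\lambda}$. For each probability measure $\nu$ on $\bY$, some $W\in\cS(K,\lambda)$ equals $u_{K,\lambda}$ $\nu$-a.e. In particular,
$$h(g)=\max\{W(x_0):\ W\in\cS(\bY\times\bB,(1,g))\}-g\cdot d,\qquad g\in\RR_+^J.$$
\end{theorem}

For $k\ge0$, the dual program $(D_k)$ has variables $g^1,\dots,g^{k+1}\in\RR_+^J$ and $W^1,\dots,W^{k+1}$. Put
$$\lambda^i:=(0,g^i)\ \ (i\le k),\qquad\lambda^{k+1}:=(1,g^{k+1}),\qquad K_0:=\bY\times\bB,\qquad K_i:=K_{i-1}[\lambda^i,W^i].$$
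The program is
\begin{equation*}\tag{$D_k$}
\begin{aligned}
\text{Maximize}\quad& W^{k+1}(x_0)-g^{k+1}\cdot d\\
\text{subject to}\quad& W^i\in\cS(K_{i-1},\lambda^i),\quad i=1,\dots,k+1;\\
&W^i(x_0)\ge g^i\cdot d,\quad i=1,\dots,k.
\end{aligned}
\end{equation*}
Thus $(D_0)$ is the linear program of maximizing $W(x_0)-g\cdot d$ over $g\in\RR_+^J$ and Borel $W\ge0$ dominated by a multiple of $w$, subject to
$$W(x)\le C_0(x,b)+\sum_{j=1}^Jg_jC_j(x,b)+QW(x,b)\quad\text{whenever }|C(x,b)|+Qw(x,b)<\infty.$$
In the induced MDP under (B), both $C$ and $w$ are bounded (for $w$, take $\theta=\infty$). Then $W$ is bounded and the inequality is imposed everywhere, as in \cite{PZ}. For $k\ge1$, the preliminary level $i\le k$ certifies that feasible strategies with a finite value use only pairs from $K_i$.

Under Condition \ref{c1}, let $I$ be the set of $j\in\{1,\dots,J\}$ such that $\cV_j(x_0,\pi)=d_j$ for every feasible strategy with a finite value. Let $m\le J$ be the number of its elements. By convexity, $m=0$ if and only if the Slater condition holds.

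\begin{theorem}\label{t2}
Consider any generic MDP, in particular any induced MDP, that satisfies Condition \ref{c1}.
\begin{itemize}
\item[(a)] $val(D_k)\le val(\text{problem (\ref{P})})$ for all $k$. The program $(D_m)$ has an optimal solution, and
$$val(D_m)=val(\text{problem (\ref{P})}).$$
In particular, under Condition \ref{c2} alone, the linear program $(D_0)$ is solvable and has no duality gap.
\item[(b)] Fix an optimal solution of $(D_m)$. A feasible strategy $\pi$ is optimal if and only if $\pi\in\Pi_{K_{m+1}}(x_0)$ and $\cV_j(x_0,\pi)=d_j$ whenever $g^{m+1}_j>0$.
\item[(c)] Let $p(\varepsilon)$ be the value of problem (\ref{P}) with $d+\varepsilon\one$ in place of $d$. Then $val(D_0)=\lim_{\varepsilon\downarrow0}p(\varepsilon)$.
\item[(d)] Under (S), $val(D_0)=val(\text{problem (\ref{P})})$ whether or not Condition \ref{c2} holds. This value is approached by bounded lower semicontinuous functions $W$ that satisfy the inequality of $(D_0)$ on all of $\bY\times\bB$.
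\end{itemize}
\end{theorem}
Example \ref{ex1} shows that, for each $m\ge1$, fewer than $m$ levels may leave a gap.

\subsection{Programs in finite measures and bounded functions}

Consider the induced MDP, put $\bV:=\{w>0\}\subseteq\bX$, and assume, as in \cite{PZ}, that $x_0\in\bV$. The set $\bV$ is coanalytic, hence universally measurable. Let $\mathcal M$ be the set of finite measures $\mu$ concentrated on $\bV\times\bB$ such that
\begin{equation}\label{flow}
\mu(\Gamma\times\bB)=\delta_{x_0}(\Gamma)+\int Q(\Gamma|x,b)\,\mu(dx\times db)\quad\text{for all Borel }\Gamma\subseteq\bV.
\end{equation}
Consider the programs
\begin{align*}
(LP)\quad&\text{Minimize }\textstyle\int C_0\,d\mu\text{ over }\mu\in\mathcal M\text{ subject to }\int C_j\,d\mu\le d_j,\ j=1,\dots,J;\\
(LP^*)\quad&\text{Maximize }W(x_0)-g\cdot d\text{ over }g\in\RR_+^J\text{ and bounded Borel }W\text{ vanishing outside }\bV,\\
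&\text{subject to }W(x)\le(1,g)\cdot C(x,b)+QW(x,b)\text{ on }\bV\times\bB.
\end{align*}
Under (S) the set $\bV$ is open, and these are the second convex program of \cite{PZ} and its dual. Strict feasibility for $(LP)$ reads as follows.
\begin{itemize}
\item[(F)] Some $\mu\in\mathcal M$ satisfies $\int C_0\,d\mu<\infty$ and $\int C_j\,d\mu<d_j$ for $j=1,\dots,J$.
\end{itemize}
The proof of the next theorem shows that (P) and Condition \ref{c2} imply (F). Hence all of (S), (P), (B), (F) hold in \cite[Theorem 3]{PZ}.

\begin{theorem}\label{t3}
Consider induced MDPs with $x_0\in\bV$ that satisfy Condition \ref{c1}.
\begin{itemize}
\item[(a)] Under (S) and (P), $val(LP^*)=val(LP)=val(\text{problem (\ref{P})})$.
\item[(b)] Under (B) and (F), $val(LP^*)=val(LP)$ and $(LP^*)$ has an optimal solution.
\item[(c)] Suppose a subset of these four conditions contains neither the pair (S), (P) nor the pair (B), (F). Then some model satisfying this subset has $val(LP^*)<val(LP)<\infty$.
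\end{itemize}
\end{theorem}

\subsection{$(J+1)$-mixed optimal strategies}

\begin{definition}\label{d2}
For a list $\Lambda=(\lambda^1,\dots,\lambda^r)$ of vectors in $\RR_+^{J+1}$, put $\Lambda v:=(\lambda^1\cdot v,\dots,\lambda^r\cdot v)$. A strategy is $\Lambda$-optimal at $x$ if it belongs to $\Pi(x)$ and lexicographically minimizes $\Lambda\cV(x,\cdot)$ over $\Pi(x)$. It is uniformly $\Lambda$-optimal if it is $\Lambda$-optimal at every state at which some strategy is.
\end{definition}

\begin{theorem}\label{t4}
Let the induced MDP satisfy (S) and Condition \ref{c1}. Let $\Lambda=(\lambda^1,\dots,\lambda^{m+1})$ come from any optimal solution of $(D_m)$. Then problem (\ref{P}) is solved by a mixture of at most $J+1$ deterministic stationary strategies, each of which is uniformly $\Lambda$-optimal.
\end{theorem}
Under the Slater condition, $\Lambda$ is the single vector $(1,g^*)$, where $g^*$ is any maximizer of $h$. Each component then attains $u_{(1,g^*)}(x)$ at every state where this infimum is attained.

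\begin{remark}\label{r2}\rm
Let $W_g^*(x):=\inf_\pi(1,g)\cdot\cV(x,\pi)$ be the unrestricted Bellman function used in \cite{PZ}. Suppose that $(1,g)\cdot\cV(x,\pi)<\infty$ always implies $|\cV(x,\pi)|<\infty$. This is so if all $g_j>0$. It is also so under (P) and (B), by (\ref{mass}) below. Then $u_{(1,g)}=W_g^*$. Under (S) the infimum $W^*_g$ is attained \cite[Corollary 9.17.2]{BS}, so uniform $(1,g)$-optimality means attaining $W^*_g$ at all states. We thus recover the formula for $h$ in \cite[Theorem 3]{PZ}, and also \cite[Theorem 4]{PZ} without its assumption $\bV=\bX$. Example \ref{ex4} shows that in general $W_g^*$ has to be replaced by $u_{(1,g)}$.
\end{remark}

Unbounded costs are already needed for the fluid queue in \cite[Section 6]{PZ}. The calculations there use a holding cost rate proportional to $x\in[0,\infty)$, which violates (B). Theorems \ref{t1}, \ref{t2}, \ref{t3}(a) and \ref{t4} apply to that model.

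\section{Illustrative examples: sharpness of the results}\label{s6}

In Examples \ref{ex1}--\ref{ex3}, the set $\bV$ is found as follows. At each state in the stated set, $\inf_b|C(x,b)|>0$. At each other state, the choice $\theta=\infty$ costs nothing.

\begin{example}[all $J$ levels are needed]\label{ex1}\rm
Let $J\ge1$, $\bX=\{0,1\}$, $x_0=0$, $\phi(x,t)=x$, $l\equiv1$ and $d=\one$. Let $\bA$ consist of $0$ and all $a\in[-1,1]^J$ whose first nonzero coordinate is positive. Put
$$C_0^I=1+\II\{a=0\},\quad C_0^g=2\alpha\II\{x=0\},\qquad C_j^I=1+a_j,\quad C_j^g=\alpha\II\{x=0\}\quad(j\ge1).$$
Then (P) and (B) hold, and $\bV=\{0\}$. With $s=e^{-\alpha\theta}$, we have $C_0(0,b)=2-s\II\{a\ne0\}$ and $C_j(0,b)=1+sa_j$.

Both in problem (\ref{P}) and in $(LP)$, feasibility forces the random action at state $0$ to satisfy $\EE[sa_j]\le0$ for all $j$. Since $sa_1\ge0$, we get $sa_1=0$ a.s. Then $sa_2\ge0$ a.s., so $sa_2=0$ a.s., and so on. The choice $\theta=\infty$ is feasible. Hence both values equal $2$, and $m=J$.

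Let $\pi_a$ apply $a$ at once and never intervene again. Take a feasible solution of $(D_k)$ with $k<J$. We claim that, for $i\le k$, $\pi_a\in\Pi_{K_i}(0)$ whenever $a_1=\dots=a_i=0$. This is clear for $i=0$. If it holds for $i-1$, then Lemma \ref{l2} gives
$$g^i\cdot(\one+a)\ge W^i(0)\ge g^i\cdot\one\quad\text{whenever }a\in\bA,\ a_1=\dots=a_{i-1}=0.$$
Taking $a=\varepsilon e_i-e_j$ and letting $\varepsilon\downarrow0$ yields $g^i_j=0$ for $j>i$. So both inequalities are equalities if also $a_i=0$, and Lemma \ref{l2} proves the claim for $i$.

Now take $a=\varepsilon e_J$. By Lemma \ref{l2}, the dual objective is at most $1+\varepsilon g_J^{k+1}$. Therefore $val(D_k)\le1$ for all $k<J$. The constraint of $(LP^*)$ at the action $(0,\varepsilon e_J)$ gives $val(LP^*)\le1$ in the same way.
\end{example}

\begin{example}[a gap under (P) and (F)]\label{ex2}\rm
Let $\bA=\{1,2,\dots\}$, $\bX=\{o\}\cup(\bA\times\RR_+)$ and $x_0=o$. The flow fixes $o$, and $\phi((n,s),t)=(n,s+t)$. Let $l(o,n)=(n,0)$, and $l(x,a)=x$ for $x\ne o$. Put
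$$C_0^I\equiv1,\qquad C_0^g(o)=2\alpha,\qquad C_0^g(n,s)=\alpha e^{\alpha n}\II\{s\ge n\}.$$
Take $J=1$, $C_1\equiv0$ and $d_1=1$. Then $\bV=\bX$, and (P) and (F) hold. The choice $\theta=\infty$ at $o$ costs $2$.

Let $\mu\in\mathcal M$. Its restriction to $\{o\}\times\bB$ is a probability. Let $p_n$ be the integral of $e^{-\alpha\theta}\II\{a=n\}$ against this restriction. The cost incurred at $o$ is $2-\sum_np_n$. On the $n$-th half-line, the cost of never intervening is $F(n,s)=e^{\alpha\min(s,n)}$. This function is bounded there and satisfies $F\le C_0+QF$. By (\ref{flow}), the cost incurred on that half-line is at least $p_nF(n,0)=p_n$. Thus $val(LP)=2$.

A function $W$ feasible in $(LP^*)$ satisfies $W(o)\le1+W(n,0)\le1+e^{-\alpha n}(1+W(n,n))$ for all $n$. Since $W$ is bounded, $val(LP^*)\le1$.
\end{example}

\begin{example}[gaps under (S), (B) and under (S), (F)]\label{ex3}\rm
Let $\bX=(\{1,2,\dots\}\times\RR_+)\cup\{z\}$, where $z$ is isolated, costless, and fixed by $\phi$ and $l$. Let $x_0=(1,0)$, $\phi((n,s),t)=(n,s+t)$, $\bA=\{0,1\}$ and $J=1$. If $n=1$ and $a=1$, the impulse leads to $z$ and $C_0^I=1$. Otherwise it leads from $(n,s)$ to $(n+1,s)$ and $C_0^I=2^{-n}$. Put $\tau_n:=\alpha^{-1}\ln n$ and
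$$C_0^g\equiv0,\qquad C_1^I\equiv0,\qquad C_1^g(n,s)=\kappa\,\II\{s>\tau_n\}.$$
Take either $(\kappa,d_1)=(1,0)$ or $(\kappa,d_1)=(\infty,1)$. In both versions (S) holds, $\bV=\bX\setminus\{z\}$, and the constraint means that $C_1=0$ $\mu$-a.e. The immediate jump to $z$ has cost vector $(1,0)$. The first version satisfies (B), and the second satisfies (F).

Let $\mu$ be feasible. At level $n=1$ it is a probability concentrated on the state $x_0$ and on $\theta=0$. Let $p$ be the mass it gives there to $a=0$. By induction on $n$, using (\ref{flow}), we have $s+\theta\le\tau_n$ $\mu$-a.e.\ at level $n$. Equation (\ref{flow}) also shows that the integral of $e^{\alpha s}$ over level $n$ equals $p$ for every $n\ge2$. So level $n$ has mass at least $p/n$. As $\mu$ is finite, $p=0$, and $val(LP)=1$.

Now apply the $n$-th impulse at time $\tau_n$, always with $a=0$. Along this path $C_1=0$, and the discount factors $1/n$ tend to zero. Iterating the constraint of $(LP^*)$ along the path gives $val(LP^*)\le\sum_n2^{-n}/n=\ln2<1$.
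\end{example}

\begin{example}[the unrestricted Bellman function is not suitable]\label{ex4}\rm
Let $\bX=\{0,1,2\}$, $x_0=0$, $\bA=\{1,2\}$ and $\phi(x,t)=x$. Let $l(0,a)=a$, and $l(x,a)=x$ for $x\neq0$. Take $J=1$, $d_1=1$, $C_0^I=a$, $C_0^g=2\alpha\II\{x=0\}$, $C_1^I=0$ and $C_1^g=\infty\cdot\II\{x=1\}$. Then (S), (P) and Condition \ref{c2} hold. Since $w(1)=\infty$, the strategies in $\Pi(0)$ avoid state $1$. Hence $h(g)=2-g$ and $g^*=0$. However, $W_0^*(0)=1<h(0)$, and no strategy attaining $W_0^*(0)$ is feasible.
\end{example}

\section{Proofs of the statements}\label{s7}

\pf{Lemma \ref{l1}} For $\varepsilon\in(0,1]$, let $c_\varepsilon$ equal $(\lambda+\varepsilon\one)\cdot C$ on $K$ and $\infty$ outside $K$. A strategy has finite total $c_\varepsilon$-cost from $x$ exactly when it belongs to $\Pi_K(x)$. So the Bellman function of $c_\varepsilon$ is $u^\varepsilon:=u_{K,\lambda+\varepsilon\one}$. By Fact \ref{f2}, $u^\varepsilon$ is lower semianalytic and
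$$u^\varepsilon(x)\le(\lambda+\varepsilon\one)\cdot C(x,b)+Qu^\varepsilon(x,b),\qquad(x,b)\in K.$$
Interchanging infima shows that $u^\varepsilon\downarrow u_{K,\lambda}$ as $\varepsilon\downarrow0$. By Fact \ref{f1}, the functions $u_{K,\lambda}$ and $|C|+Qw_K$ are lower semianalytic, so $\widehat K$ is analytic. Since $u^\varepsilon\le(1+|\lambda|)w_K$, dominated convergence allows us to let $\varepsilon\downarrow0$ in the displayed inequality at each point of $\widehat K$. \eop

\pf{Lemma \ref{l2}} For almost every history up to $X_n$, the continuation of $\pi$ belongs to $\Pi_K(X_n)$. Hence
$$\EE^\pi_xw_K(X_n)\le\EE^\pi_x\sum_{i>n}|C(X_{i-1},B_i)|.$$
The right-hand side is finite and tends to zero, so the same is true of $\EE_x^\pi W(X_n)$. Also $\EE^\pi_xQw_K(X_{i-1},B_i)=\EE^\pi_xw_K(X_i)<\infty$, so $(X_{i-1},B_i)\in\widehat K$ a.s. Thus the variables
$$\rho_i:=\lambda\cdot C(X_{i-1},B_i)+QW(X_{i-1},B_i)-W(X_{i-1})$$
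are integrable and nonnegative. Telescoping gives $\sum_{i\ge1}\EE_x^\pi\rho_i=\lambda\cdot\cV(x,\pi)-W(x)$, and both assertions follow. \eop

\pf{Lemma \ref{l3}} Given a Borel $W_n$ with $0\le W_n\le u$, we construct a Borel $W_{n+1}$ such that
\begin{equation}\label{step}
W_n\le W_{n+1}\le u,\qquad W_n(x)\le c(x,b)+QW_{n+1}(x,b)\ \text{ on }Z.
\end{equation}
Then $W:=\lim_nW_n$ has the required properties.

Let $E:=\bY\times(0,\infty)$, and let $\ell_{x,b}$ be the outer measure on $E$ generated by the product of $Q(\cdot|x,b)$ and Lebesgue measure. Say that $H\subseteq E$ has property $\Phi$ if
$$W_n(x)\le c(x,b)+\ell_{x,b}(H)\quad\text{for all }(x,b)\in Z.$$
We check the hypothesis of Fact \ref{f4}. If $D\subseteq T\times E$ is coanalytic, then $e^t\II_D(p,y,t)$ is lower semianalytic. Its integral against the Borel stochastic kernel $Q(dy|x,b)e^{-t}dt$ is $\ell_{x,b}(D_p)$. By Fact \ref{f1}, this is a lower semianalytic function of $(p,x,b)$. Therefore the set
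$$\bigcup_{r\in\mathbb Q}\{(p,x,b):\ (x,b)\in Z,\ \ c(x,b)+\ell_{x,b}(D_p)<r<W_n(x)\}$$
is analytic, and so is its projection on $T$. That projection consists exactly of the $p$ for which $D_p$ fails to have property $\Phi$, as required.

The set $H:=\{(y,t)\in E:\ t\le u(y)\}$ is coanalytic, because its complement is the union over rational $r$ of the sets $\{u(y)<r<t\}$. Since $\ell_{x,b}(H)=Qu(x,b)$ and $W_n\le u$, the set $H$ has property $\Phi$. By Fact \ref{f4}, so does some Borel $H'\subseteq H$. Let $F(y)$ be the Lebesgue measure of the section $H'_y$. By Fubini's theorem, $F$ is Borel and $QF(x,b)=\ell_{x,b}(H')$. Clearly $F\le u$. Hence $W_{n+1}:=\max(W_n,F)$ satisfies (\ref{step}). \eop

\pf{Theorem \ref{t1}} The inequality $W\le u_{K,\lambda}$ follows from Lemma \ref{l2}. Being universally measurable, $u_{K,\lambda}$ coincides with a Borel function on a Borel set of full $\nu$-measure. Let $W_0$ equal $u_{K,\lambda}$ on this set and zero elsewhere. By Lemma \ref{l1}, Lemma \ref{l3} applies with $Z=\widehat K$, $c=\lambda\cdot C$ and $u=u_{K,\lambda}$. The resulting $W$ belongs to $\cS(K,\lambda)$, since $W\le u_{K,\lambda}\le(1+|\lambda|)w_K$. For the last assertion, take $\nu=\delta_{x_0}$. \eop

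\pf{Theorem \ref{t2}} Write $p^*:=val(\text{problem (\ref{P})})<\infty$ and $\cV(\pi):=\cV(x_0,\pi)$.

(a) Take a feasible solution of $(D_k)$ and a feasible strategy $\pi$ with a finite value, so that $\pi\in\Pi_{K_0}(x_0)$. If $i\le k$ and $\pi\in\Pi_{K_{i-1}}(x_0)$, then Lemma \ref{l2} gives
$$g^i\cdot d\ge\lambda^i\cdot\cV(\pi)\ge W^i(x_0)\ge g^i\cdot d.$$
Equality holds throughout, so $\pi\in\Pi_{K_i}(x_0)$. By induction $\pi\in\Pi_{K_k}(x_0)$, and Lemma \ref{l2} yields
\begin{equation}\label{weak}
\cV_0(\pi)\ge\lambda^{k+1}\cdot\cV(\pi)-g^{k+1}\cdot d\ge W^{k+1}(x_0)-g^{k+1}\cdot d.
\end{equation}
Thus $val(D_k)\le p^*$.

We now construct an optimal solution level by level. Suppose that $i\ge0$ preliminary levels satisfying the dual constraints have been chosen. The set $R_i:=\{\cV(\pi):\pi\in\Pi_{K_i}(x_0)\}$ is convex by Fact \ref{f3}. By the previous paragraph, it contains the vectors of all feasible strategies with a finite value. Let $R_i'\subseteq\RR^I$ be its projection on the coordinates in $I$. Put $d':=(d_j)_{j\in I}$ and $N:=\{z\in\RR^I:z\le d'\}$. Then $d'\in N\cap R_i'$.

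Suppose that $N\cap\ri R_i'=\emptyset$. The hyperplane given by Fact \ref{f6}(a) must pass through $d'$. So there is $g\in\RR^I$ such that
$$g\cdot z\le g\cdot d'\ \text{ on }N,\qquad g\cdot z\ge g\cdot d'\ \text{ on }R_i',$$
and $g\cdot z$ is not constant on $R_i'$. The first inequality forces $g\ge0$. Extend $g$ by zeros to $g^{i+1}\in\RR_+^J$, and put $\lambda^{i+1}:=(0,g^{i+1})$. The second inequality and the relation $d'\in R_i'$ give $u_{K_i,\lambda^{i+1}}(x_0)=g^{i+1}\cdot d$. Theorem \ref{t1} now provides $W^{i+1}\in\cS(K_i,\lambda^{i+1})$ with $W^{i+1}(x_0)=g^{i+1}\cdot d$. This is the next level. By Lemma \ref{l2},
$$R_{i+1}'\subseteq R_i'\cap\{z:\ g\cdot z=g\cdot d'\},$$
so $\dim R_{i+1}'<\dim R_i'$.

Initially $\dim R_0'\le m$. If $\dim R_i'=0$, then $\ri R_i'=\{d'\}$ meets $N$. Hence the construction stops after some $k\le m$ levels with $N\cap\ri R_k'\ne\emptyset$. Adding a level with $g^i=0$ and $W^i=0$ leaves the set $K_{i-1}$ unchanged, so we may assume $k=m$.

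Projections commute with relative interiors \cite[Theorem 6.6]{Ro}. Thus some $v\in\ri R_m$ has $v_j\le d_j$ for $j\in I$. By the definition of $I$ and convexity, some feasible strategy with a finite value has a vector $\hat v\in R_m$ with $\hat v_j<d_j$ for all $j\in\{1,\dots,J\}\setminus I$. For small $t>0$, the point $tv+(1-t)\hat v$ lies in $\ri R_m$ and satisfies all $J$ constraints. Fact \ref{f6}(b) gives $g^{m+1}\in\RR_+^J$ with
$$u_{K_m,(1,g^{m+1})}(x_0)-g^{m+1}\cdot d=p^*.$$
By Theorem \ref{t1}, some $W^{m+1}\in\cS(K_m,(1,g^{m+1}))$ makes the dual objective equal to $p^*$.

(b) A feasible strategy is optimal exactly when it has a finite value and both inequalities in (\ref{weak}), with $k=m$, are equalities. The first equality is the stated slackness condition. By Lemma \ref{l2}, the second means that $\pi\in\Pi_{K_{m+1}}(x_0)$.

(c) Put $p_+:=\lim_{\varepsilon\downarrow0}p(\varepsilon)\le p^*$. Let $(g,W)$ be feasible in $(D_0)$. Applying (\ref{weak}) to the perturbed problem gives $W(x_0)-g\cdot d-\varepsilon|g|\le p(\varepsilon)$. Hence $val(D_0)\le p_+$.

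For the converse, consider the convex set
\begin{equation}\label{U}
U:=\{\cV(\pi):\ \pi\in\Pi(x_0)\}+\RR_+^{J+1}.
\end{equation}
Let $r<p_+$. Then $p(\varepsilon)>r+\varepsilon$ for some $\varepsilon>0$, so $(r,d)$ is not in the closure of $U$. Strong separation gives $\lambda$ with $\inf_{v\in U}\lambda\cdot v>\lambda\cdot(r,d)$, and necessarily $\lambda\ge0$. Since $U\subseteq\RR_+^{J+1}$, this inequality persists after a small positive multiple of $\one$ is added to $\lambda$. After normalization, $\lambda=(1,g)$ with all $g_j>0$, and
\begin{equation}\label{sep}
u_\lambda(x_0)-g\cdot d>r.
\end{equation}
By Theorem \ref{t1}, $val(D_0)>r$.

(d) Under (S) the set $U$ is closed. Indeed, let $\cV(\pi^n)\le v^n\to v$. By Fact \ref{f3}, a subsequence of the strategic measures converges to some $\PP_{x_0}^\pi$, and lower semicontinuity gives $\cV(\pi)\le v$. The points $(p(\varepsilon)+\varepsilon,d+\varepsilon\one)$ lie in $U$, and hence so does $(p_+,d)$. Consequently $p_+=p^*$ and $(p^*,d)\in U$.

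Given $r<p^*$, take $\lambda$ as in (\ref{sep}) and put $c:=\lambda\cdot C$. As $\lambda$ is strictly positive, $u_\lambda$ is the Bellman function of $c$. Let $W_n$ be the optimal $n$-step cost for the one-step cost $\min(c,n)$. It is bounded and lower semicontinuous \cite[Propositions 7.31, 7.32, 8.6]{BS}, and $W_n\le u_\lambda\le|\lambda|w$. The optimal cost increases with the horizon, so the finite-horizon Bellman recursion gives $W_n\le c+QW_n$ on $\bY\times\bB$.

Finally, the corresponding $n$-step cost functionals are lower semicontinuous on the compact set of strategic measures, and they increase to the total $c$-cost. Their minima $W_n(x_0)$ therefore increase to $u_\lambda(x_0)$. So $W_n(x_0)-g\cdot d>r$ for large $n$. \eop

\medskip
The remaining proofs concern the induced MDP. For $x\in\bY$ and $\sigma=(b_1,b_2,\dots)\in\Sigma:=\bB^\infty$, put
$$y_0:=x,\quad q_0:=1,\qquad y_i:=\psi(y_{i-1},b_i),\quad q_i:=q_{i-1}\beta(y_{i-1},b_i).$$
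Note that $q_i>0$ whenever $y_i\in\bX$. We identify $\sigma$ with the strategy that applies these actions in order. Its performance vector is $\cV(x,\sigma)=\sum_{i\ge1}q_{i-1}C(y_{i-1},b_i)$. With $\sigma^{(n)}:=(b_{n+1},b_{n+2},\dots)$, we have
\begin{equation}\label{split}
\cV(x,\sigma)=\sum_{i=1}^nq_{i-1}C(y_{i-1},b_i)+q_n\cV(y_n,\sigma^{(n)}).
\end{equation}

\pf{Theorem \ref{t3}} Let $\mu$ and $(g,W)$ be feasible. The set $\{W\ne0\}$ is a Borel subset of $\bV$, so (\ref{flow}) gives $W(x_0)=\int(W-QW)\,d\mu\le\int C_0\,d\mu+g\cdot d$. Thus $val(LP^*)\le val(LP)$ always.

(a) Under (P) we have $C_0(x,b)\ge\delta Q(\bX|x,b)$. Hence, for all $x$ and $\pi$,
\begin{equation}\label{mass}
\sum_{i\ge0}\PP_x^\pi(X_i\in\bX)\le1+\cV_0(x,\pi)/\delta.
\end{equation}
Let $\cV_0(x_0,\pi)<\infty$ and $\tau:=\inf\{i:X_i\notin\bV\}$. The measure $\mu:=\EE_{x_0}^\pi\sum_{0\le i<\tau}\delta_{(X_i,B_{i+1})}$ satisfies (\ref{flow}) and is finite by (\ref{mass}). Moreover, $\int C\,d\mu\le\cV(x_0,\pi)$. Therefore $val(LP)\le val(\text{problem (\ref{P})})$, and Condition \ref{c2} implies (F).

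The functions in Theorem \ref{t2}(d) are dominated by multiples of $w$, so they vanish outside $\bV$ and are feasible in $(LP^*)$. Hence $val(\text{problem (\ref{P})})\le val(LP^*)$.

(b) By (B), the set $R:=\{\int C\,d\mu:\mu\in\mathcal M\}$ is a convex subset of $\RR_+^{J+1}$. By (F) and the density of $\ri R$ in $R$, Fact \ref{f6}(b) applies. It gives $g\in\RR_+^J$ such that, with $c:=(1,g)\cdot C$,
\begin{equation}\label{mult}
\int c\,d\mu-g\cdot d\ge val(LP),\qquad\mu\in\mathcal M.
\end{equation}
Define the least cost of leaving $\bV$ in finitely many steps:
$$u(x):=\inf\Big\{\sum_{i=1}^nq_{i-1}c(y_{i-1},b_i):\ n\ge0,\ \sigma\in\Sigma,\ y_n\notin\bV\Big\}.$$
Since $\bY\setminus\bV$ is analytic, $u$ is lower semianalytic by Fact \ref{f1}. It vanishes outside $\bV$. It is bounded, because $\theta_1=\infty$ gives $y_1=\Delta$. Prefixing an action to a sequence shows that $u\le c+Qu$ on $\bY\times\bB$.

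In the definition of $u(x_0)$ we may take $n$ to be the first index with $y_n\notin\bV$. Then $\sum_{i=1}^nq_{i-1}\delta_{(y_{i-1},b_i)}\in\mathcal M$, and (\ref{mult}) gives $u(x_0)-g\cdot d\ge val(LP)$. Apply Lemma \ref{l3} with $Z=\bY\times\bB$ and $W_0=u(x_0)\II_{\{x_0\}}$. The resulting pair $(g,W)$ is feasible in $(LP^*)$, with objective at least $val(LP)$.

(c) Such a subset is contained in one of the pairs (P), (B); (P), (F); (S), (B); (S), (F). Examples \ref{ex1}--\ref{ex3} cover these four cases. \eop

\medskip
The proof of Theorem \ref{t4} uses one more lemma.

\begin{lemma}\label{l4}
Consider the induced MDP and a list $\Lambda=(\lambda^1,\dots,\lambda^r)$ in $\RR_+^{J+1}$.
\begin{itemize}
\item[(a)] For all $x$ and $\pi$, there is a probability $\eta$ on $\Sigma$ with $\cV(x,\pi)=\int\cV(x,\sigma)\eta(d\sigma)$.
\item[(b)] Under (S), there is a uniformly $\Lambda$-optimal deterministic stationary strategy.
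\end{itemize}
\end{lemma}

\pf{Lemma \ref{l4}} (a) Define $\eta$ by the Ionescu-Tulcea theorem from the kernels $\pi_i(db_i|y_0,b_1,\dots,y_{i-1})$. On the event $\{X_{i-1}\in\bX\}$, the states $X_0,\dots,X_{i-1}$ coincide a.s.\ with the states $y_0,\dots,y_{i-1}$ generated by the actions. By induction on $i$, for $x\in\bX$, the law of $(B_1,\dots,B_i)$ restricted to this event has density $q_{i-1}$ with respect to the corresponding marginal of $\eta$. Since $\Delta$ is costless, summing the expected costs proves the formula.

(b) We first reduce the problem to sequences. Suppose an integrable random vector is a.s.\ lexicographically at least $z$. Examining the coordinates in order shows that its mean is lexicographically at least $z$, with equality only if the vector equals $z$ a.s. By (a), a sequence that is lexicographically best among the sequences in $\Pi(x)$ is therefore $\Lambda$-optimal at $x$. For the same reason, such a sequence exists whenever a $\Lambda$-optimal strategy does.

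The space $\Sigma$ is compact and metrizable. The $n$-step costs are lower semicontinuous in $(x,\sigma)$, by induction using (S) and \cite[Proposition 7.31]{BS}. Hence so are their increasing limits $\cV_j(x,\sigma)$.

Extend $\Lambda$ to $\Lambda'=(\lambda^1,\dots,\lambda^s):=(\lambda^1,\dots,\lambda^r,\one,e_0,\dots,e_J)$. Put $G^0:=\{(x,\sigma):|\cV(x,\sigma)|<\infty\}$ and, for $i=1,\dots,s$,
$$z_i(x):=\inf_{\sigma\in G^{i-1}_x}\lambda^i\cdot\cV(x,\sigma),\qquad G^i:=\{(x,\sigma)\in G^{i-1}:\ \lambda^i\cdot\cV(x,\sigma)\le z_i(x)\}.$$
Each section $G_x^i$ is the intersection of the $\sigma$-compact set $G_x^0$ with a closed set. Suppose $G^{i-1}$ is Borel. Then $\{z_i<t\}$ is the projection of the Borel set $G^{i-1}\cap\{\lambda^i\cdot\cV<t\}$, which has $\sigma$-compact sections. By Fact \ref{f5}, $z_i$ is Borel, and hence so is $G^i$.

The projection $D$ of $G^r$ is thus Borel, and it is the set of states at which a $\Lambda$-optimal strategy exists. Let $x\in D$. The sets $G_x^r\cap\{|\cV|\le n\}$ are compact, so $G^{r+1}_x$ is nonempty and compact. The same then holds for $G_x^{r+2},\dots,G_x^s$. Fact \ref{f5} gives a Borel selection $\sigma^*(x)\in G_x^s$ on $D$. Let $f(x)$ be its first action, and let $f$ be constant outside $D$.

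Since $v\mapsto\Lambda'v$ is injective, all $\Lambda'$-optimal sequences at $x\in D$ have the same vector $v^*(x)$. Note that $\Delta\in D$ and $v^*(\Delta)=0$. If $\beta(x,f(x))>0$, then (\ref{split}) shows that the tail of $\sigma^*(x)$ is $\Lambda'$-optimal at $\psi(x,f(x))$. So, for all $x\in D$, we have $\psi(x,f(x))\in D$ and
$$v^*(x)=C(x,f(x))+\beta(x,f(x))\,v^*(\psi(x,f(x))).$$
Iterating this and using $v^*\ge0$ gives $\cV(x,f)\le v^*(x)$. The vectors $\lambda^i$ are nonnegative, so $f$ is $\Lambda$-optimal at each $x\in D$. \eop

\pf{Theorem \ref{t4}} Let $U$ be the set (\ref{U}). By the proof of Theorem \ref{t2}(d), it is closed and contains $(p^*,d)$. Call a sequence $\sigma$ \emph{consistent} if, along its path from $x_0$, the relation $y_k=y_n\in\bX$ implies $b_{k+1}=b_{n+1}$.

\textit{Step 1. Every extreme point $\xi$ of $U$ equals $\cV(x_0,\sigma)$ for a consistent $\sigma$.} If $v\in U$ and $v\le\xi$, then $2\xi-v\in U$, and so $v=\xi$. Thus $\xi$ is a minimal point of $U$, and in particular it is the vector of a strategy. By Lemma \ref{l4}(a), $\xi$ is the mean of a random vector $\cV(x_0,\sigma)$ that lies in $U$ a.s. As $\xi$ is extreme, this vector equals $\xi$ a.s. Fix $\sigma$ with $\cV(x_0,\sigma)=\xi$.

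If its path repeats no state of $\bX$, then $\sigma$ is consistent. Otherwise, let $n$ be the least index such that $y_n=y_k\in\bX$ for some $k<n$. Obtain $\sigma^-$ from $\sigma$ by deleting the block $b_{k+1},\dots,b_n$. Obtain $\sigma^+$ by repeating this block forever after $b_1,\dots,b_k$. The sequence $\sigma^+$ is consistent. Put $\gamma:=q_n/q_k\in(0,1]$ and
$$v':=\sum_{i=1}^kq_{i-1}C(y_{i-1},b_i),\qquad v'':=\sum_{i=k+1}^nq_{i-1}C(y_{i-1},b_i),\qquad v''':=q_k\cV(y_n,\sigma^{(n)}).$$
These vectors are finite, and (\ref{split}) gives
$$\xi=v'+v''+\gamma v''',\qquad\cV(x_0,\sigma^-)=v'+v''',\qquad\cV(x_0,\sigma^+)=v'+\sum_{i\ge0}\gamma^iv''.$$
If $\gamma<1$, then $\xi=\gamma\cV(x_0,\sigma^-)+(1-\gamma)\cV(x_0,\sigma^+)$, and extremality gives $\cV(x_0,\sigma^+)=\xi$. If $\gamma=1$, then minimality of $\xi$ gives $v''=0$. In that case $\cV(x_0,\sigma^+)=v'\le\xi$, and equality again follows from minimality.

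\textit{Step 2. An optimal mixture.} The recession cone of $U$ is $\RR_+^{J+1}$. By Fact \ref{f6}(c), some convex combination of finitely many extreme points $\xi^i$ is at most $(p^*,d)$. Minimize $\sum_i\gamma_i\xi_0^i$ over $\gamma_i\ge0$, subject to $\sum_i\gamma_i=1$ and $\sum_i\gamma_i\xi^i_j\le d_j$ for $j=1,\dots,J$. A basic optimal solution of this finite linear program has at most $J+1$ positive weights. Discard the other indices, and take consistent sequences $\sigma^i$ with vectors $\xi^i$ from Step 1. Their mixture is optimal in problem (\ref{P}). By Theorem \ref{t2}(b) it belongs to $\Pi_{K_{m+1}}(x_0)$. Since the weights are positive, so does each $\sigma^i$.

Every strategy in $\Pi_{K_{m+1}}(x_0)$ is $\Lambda$-optimal at $x_0$. Indeed, by Lemma \ref{l2} it has $\Lambda\cV=(W^1(x_0),\dots,W^{m+1}(x_0))$. For any other $\pi\in\Pi(x_0)$, let $k$ be the first index with $\pi\notin\Pi_{K_k}(x_0)$. By Lemma \ref{l2}, $\Lambda\cV(x_0,\pi)$ has the same first $k-1$ coordinates and a strictly larger $k$-th coordinate.

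\textit{Step 3. Extension to all states.} Let $\sigma$ be one of the $\sigma^i$, and let $O$ be the countable set of states of $\bX$ on its path from $x_0$. Take $f$ from Lemma \ref{l4}(b). Put $\tilde f(y_n):=b_{n+1}$ for $y_n\in O$, and $\tilde f:=f$ outside $O$. This map is well defined because $\sigma$ is consistent, and it is Borel. For $y_n\in O$ we have $\cV(y_n,\tilde f)=\cV(y_n,\sigma^{(n)})$. By (\ref{split}) and the $\Lambda$-optimality of $\sigma$ at $x_0$, the strategy $\tilde f$ is $\Lambda$-optimal at every point of $O$. Hence so is $f$.

Let $x$ be any state at which a $\Lambda$-optimal strategy exists. If the path of $f$ from $x$ avoids $O$, then $\cV(x,\tilde f)=\cV(x,f)$. Otherwise, let it first meet $O$ at $y$, with accumulated discount factor $q$. Then $\cV(x,\tilde f)$ is finite and
$$\Lambda\cV(x,\tilde f)-\Lambda\cV(x,f)=q\big(\Lambda\cV(y,\tilde f)-\Lambda\cV(y,f)\big)=0.$$
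Thus $\tilde f$ is uniformly $\Lambda$-optimal. Since $\cV(x_0,\tilde f)=\cV(x_0,\sigma)$, replacing each $\sigma^i$ by the corresponding $\tilde f$ keeps the mixture optimal. \eop

\end{document}
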